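# Elo Ratings and the Order of Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the Elo ratings of an intransitive game can be moved by changing only the order in which games are played. Hamilton, Kalenkova and Roughan showed that long-term ratings depend on how often each pair of players meets. We hold these frequencies fixed and repeat a list of honestly played games season after season. First, we determine exactly the highest and lowest long-term rating of every player, for every game and every connected network of permitted pairings. A polynomial-time algorithm gives the answer, although the corresponding problem for a constant selection matrix is NP-hard. Second, we show that if all pairs among $m$ players may meet, then every player's range has length between $\lambda(m-1)/2$ and $\lambda(m-1)$, where $\lambda$ is the maximum-norm distance of the log-odds from the Bradley–Terry model. Both constants are sharp. Finally, we show that the same extremes govern the random Elo process with small gain $\eta$, up to an error of order $m\sqrt\eta$.

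**Keywords:** Elo rating system, intransitivity, Bradley–Terry model, products of projections, maximum ratio cycle.

## 1. Introduction

The Elo rating system gives each player a number and adjusts two of these numbers after every game. It is designed for the Bradley–Terry model, in which the log-odds of victory are differences of skills. Many games do not have this form.

Hamilton, Kalenkova and Roughan [13] studied such games when pairs of players are drawn from a fixed distribution, the *selection matrix*. Each connected selection matrix gives a unique final Elo score, but different matrices give different scores. They call the set of these scores the *Elotope*.

An organiser might respond by making every pair meet equally often. This paper asks how much freedom is then left in the *order* of the games. The order is published in advance, it does not react to results, and nobody throws a game.

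A great deal of freedom is left. Take 100 players and suppose that every matchup is even, except that Alice beats Bob 60% of the time. On the chess scale this advantage is worth about 70 points, and no selection matrix separates any two final ratings by more than that. Yet a suitably ordered round robin gives any chosen player a final rating more than 1100 points above the average.

The reason is that Alice and Bob act as a pump. Bob takes points from an opponent, loses them to Alice, and Alice passes them to an opponent rated slightly higher. Under a constant selection matrix the pair settle at one height in the rating list. An ordered list lets them travel up and down, lifting points at every height.

In summary, our contributions are as follows.

- We find the exact extremes of every player's final rating over all orders of play, by a polynomial-time algorithm (Theorem 4.1).
- We show that, when all pairs may meet, the worst cycle in the game determines *every* player's range up to a factor of two (Corollary 4.2).
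- We transfer both bounds to the random Elo process at a fixed gain (Theorem 7.1).
- We obtain a schedule-free rating and a measurement of intransitivity for each player (Section 8).

## 2. Background and Related Work

The closest work is [13], together with the thesis [12], which examines the geometry of the Elotope. Bertrand, Czarnecki and Gidel [5] and Tang, Wang and Jin [19] show that Elo can misorder players when the model is wrong. Boubdir et al. [6] observe experimentally that Elo ratings are sensitive to the order of the comparisons.

The Elo Markov chain with random pairings is analysed in [2, 7, 16]. Zanetti [21] allows skills and pairing probabilities to vary with time within the Bradley–Terry model. Shah [18] asks how high a rating can be driven when the *outcomes* are rigged. His construction, like ours, passes points up a ladder of players.

Expected Elo updates are relaxed projections onto hyperplanes. Cyclic projections onto inconsistent constraints are known to approach limit cycles [10]. Arbitrary sequences of projections onto finitely many affine subspaces of Euclidean space stay bounded [1, 15], and Bauschke and Tung [3] extend this to polyhedra. These theorems do not identify the extremes. For hyperplanes of the form $r_i-r_j=A_{ij}$, we find the exact long-run extremes of each coordinate. We have not found this problem posed or solved elsewhere.

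We borrow three ideas. Repeated contraction of an optimal cycle is the basis of the max-balancing algorithm of Schneider and Schneider [17]. Our contraction differs in recording the sizes and internal ranges of the contracted sets. Gollin et al. [9, Proposition 2.1] control pairwise averaging by an invariant family of bounds on subset sums, as we do in Section 5. The time reversal in Section 7 is due to Häggström [11].

We use the terminology of [13]. For a vector $y$, the matrix $\operatorname{grad}(y)$ has entries $y_i-y_j$, and such a matrix is called a *strongly transitive additive comparison matrix* (STACM). The distance of a skew-symmetric matrix $A$ from the STACMs is
$$\lambda(A)=\min_y\max_{i,j}|A_{ij}-y_i+y_j|.$$
This is the tropical eigenvalue of $A$, which is used for pairwise comparisons in [8, 20].

## 3. Mathematical Formulation

### 3.1. Terminology

The players are $[m]=\{1,\dots,m\}$, with $m\ge2$. Player $i$ beats player $j$ with probability $P_{ij}=1-P_{ji}\in(0,1)$. The *advantage matrix* is $A=\sigma^{-1}(P)$, where $\sigma$ is the logistic function. Ratings lie in $H=\{r\in\mathbb R^m:\sum_i r_i=0\}$, with the Euclidean norm. We write $r(S)=\sum_{i\in S}r_i$, and $e_i$ for the $i$th unit vector.

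A connected graph $G$ on $[m]$ specifies which pairs may meet. An *arc* is an edge of $G$ with one of its two directions. A *fixture list* is a finite sequence of edges of $G$ that together connect all the players. The list is repeated for ever, and each pass is a *season*. It is *balanced* if all edges of $G$ occur equally often.

Our two questions are these.

- How high and how low can a fixture list hold a given player's end-of-season rating?
- Does it help to require that the list be balanced?

### 3.2. The Final Score of a Fixture List

When $a$ plays $b$, player $a$ takes $\eta(W-\sigma(r_a-r_b))$ points from $b$, where $W$ is the indicator that $a$ wins. We assume $0<\eta\le2$. As in [13], we first work with the expected update
$$T_{ab}(r)=r+\eta\big(P_{ab}-\sigma(r_a-r_b)\big)(e_a-e_b).$$
For a fixture list $F$, let $T_F$ be the composition of these maps over one season. The *final score* $r^F$ is the fixed point of $T_F$ in $H$. Theorem 5.2 shows that it exists, is unique, and attracts every starting point.

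Let $v=r-r'$. Since $0<\sigma'\le1/4$, the mean value theorem gives $\kappa\in(0,1/2]$ such that
$$
\begin{aligned}
T_{ab}(r)-T_{ab}(r')&=v-\kappa(v_a-v_b)(e_a-e_b),\\
\|T_{ab}(r)-T_{ab}(r')\|^2&=\|v\|^2-2\kappa(1-\kappa)(v_a-v_b)^2.
\end{aligned}\tag{1}
$$
The orthogonal projection onto the hyperplane $r_a-r_b=A_{ab}$ is
$$\pi_{ab}(r)=r+\tfrac12(A_{ab}-r_a+r_b)(e_a-e_b).$$
Taking $r'=\pi_{ab}(r)$ in (1) shows that $T_{ab}(r)$ lies on the segment from $r$ to $\pi_{ab}(r)$. On this segment $\kappa$ is bounded away from zero, so $T_{ab}^L(r)\to\pi_{ab}(r)$ as $L\to\infty$. Thus a long *match* between two players acts as a projection.

### 3.3. The Merging Algorithm

The algorithm maintains a partition of the players into *blocks*, a vector $x$, and a number $u_{ij}=u_{ji}$ for each pair in a common block. For a player $i$ in a block $B$, put
$$\rho_i^B=\frac12\sum_{j\in B\setminus\{i\}}u_{ij}.$$
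Start with singleton blocks and $x=0$. Repeat the following *round* until one block remains.

1. Give each arc $(a,b)$ from a block $B$ to a different block $B'$ the weight and length
$$w_{ab}=A_{ab}-x_a+x_b+\rho_a^B+\rho_b^{B'},\qquad \ell_{ab}=\frac{|B|+|B'|}{2}.$$
2. Regard these arcs as a directed multigraph whose vertices are the blocks. Choose a simple directed cycle that maximises $\tau=\sum w_{ab}\big/\sum\ell_{ab}$. Cycles of two arcs are allowed, including an arc followed by its reverse. Call $\tau$ the *level* of the round.
3. Add a constant to $x$ on each block, so that the updated weights satisfy
$$w_{ab}\le\tau\ell_{ab}\quad\text{on all these arcs, with equality on the chosen cycle.}\tag{2}$$
4. Merge the blocks on the cycle, and set $u_{ij}=\tau$ for every newly joined pair.

To carry out step 3, let $h_B$ be the largest total of $w-\tau\ell$ along a walk that starts at $B$, allowing the empty walk. This is finite because no cycle has a positive total. We have $h_B\ge w_{ab}-\tau\ell_{ab}+h_{B'}$, so adding $h_B$ on each block $B$ gives the inequalities in (2). Totals around cycles are unchanged, which forces equality on the chosen cycle.

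At the end, subtract a constant so that $x\in H$, and put
$$\rho_i=\rho_i^{[m]}=\frac12\sum_{j\ne i}u_{ij}.$$
Differences $x_a-x_b$ within a block never change. Hence (2) holds with the final $x$ for every arc whose ends are joined in that round.

There are at most $m-1$ rounds, and a maximum ratio cycle can be found in polynomial time [14]. For rational $A$, a common denominator grows by a factor of at most $2m$ per round. The algorithm therefore runs in polynomial time.

## 4. Dependence on the Order of Play

We state the main theorem now and derive it from two results that are proved in Sections 5 and 6.

**Theorem 4.1.** *For every advantage matrix $A$, connected graph $G$, gain $0<\eta\le2$ and player $i$,*
$$\inf_F r_i^F=x_i-\rho_i,\qquad \sup_F r_i^F=x_i+\rho_i,$$
*where $F$ ranges over all fixture lists. The same equalities hold when $F$ ranges over balanced lists only.*

In particular, $x$ and $\rho$ do not depend on the choices made in the algorithm, and the extremes do not depend on $\eta$.

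*Proof.* Lemma 5.1 and Theorem 5.2 give a compact set $Z$ that is preserved by every $T_{ab}$, contains every final score, and satisfies $|r_i-x_i|\le\rho_i$ throughout. So neither bound can be exceeded.

Fix a sign and $\varepsilon>0$. By Theorem 6.1, there are a point $z$ with $z_i=x_i\pm\rho_i$ and a composition of projections that maps all of $Z$ to within $\varepsilon$ of $z$. Replace each $\pi_{ab}$ in it by $T_{ab}^L$. All these maps are nonexpansive, so the new composition converges to the old one uniformly on $Z$ as $L\to\infty$. For large $L$, we obtain a sequence of games that maps $Z$ to within $2\varepsilon$ of $z$.

Put extra games at the *start* of this sequence to make a balanced list $F$. The extra games map $r^F\in Z$ to a point of $Z$. Therefore $r^F=T_F(r^F)$ is within $2\varepsilon$ of $z$. ∎

**Corollary 4.2.** *If $G$ is complete, then every player's range has length*
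$$\tfrac12(m-1)\lambda(A)\ \le\ 2\rho_i\ \le\ (m-1)\lambda(A).$$
*Both constants are best possible for every $m\ge4$.*

*Proof.* Write $\lambda=\lambda(A)$. The first level is the largest mean of $A$ around a cycle. It is at most $\lambda$ because gradients sum to zero around cycles, and at least $\lambda$ by (2). By Lemma 5.1 the levels are nonnegative and nonincreasing. It remains to show that every level is at least $\lambda/2$, and we may assume $\lambda>0$.

In the first round, cycles of two arcs have weight zero. So the first merged block has at least three players. Let $a$ be one of them. In a later round of level $\tau$, let $B$ be the block of $a$, and take a player $b$ in another block $B'$. All earlier levels are at least $\tau$, so
$$\rho_a^B\ge\lambda+\frac{\tau(|B|-3)}2,\qquad \rho_b^{B'}\ge\frac{\tau(|B'|-1)}2 .$$
The arc $(a,b)$ and its reverse form a cycle, and hence $\tau(|B|+|B'|)/2\ge\rho_a^B+\rho_b^{B'}$. Together these inequalities give $2\tau\ge\lambda$. The two examples in Section 8.1 prove sharpness. ∎

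**Comparison with the Elotope.** The final score of a connected selection matrix $Q$ solves the stability equation $\sum_jQ_{ij}(P_{ij}-\sigma(r_i-r_j))=0$ for all $i$ [13]. By the mean value theorem it also solves $\sum_jc_{ij}(A_{ij}-r_i+r_j)=0$, for symmetric weights $c_{ij}\ge0$ with the same support as $Q$. These are weighted least squares equations.

The weighted least squares solution of a system of full column rank lies in the convex hull of the solutions of its nonsingular square subsystems [4]. Here those solutions are the *tree scores*, for which $r_a-r_b=A_{ab}$ along a spanning tree. Tree scores belong to the Elotope [13], so the maximum of $r_i$ over the Elotope is attained at one of them.

Now let $G$ be complete, and let $D$ be a directed graph without opposite arcs. Put $A_{ab}=1=-A_{ba}$ on the arcs of $D$, and zero elsewhere. A tree score satisfies
$$r_i=\frac1m\sum_j(r_i-r_j)\le\frac1m\sum_j\operatorname{dist}_{\rm tree}(i,j)\le\frac{m-1}2 .$$
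Equality holds exactly when the tree is a directed Hamiltonian path of $D$ starting at $i$. Deciding whether such a path exists is NP-complete, since opposite arcs can be removed by splitting each vertex into an entrance and an exit. So maximising a rating over selection matrices is NP-hard, while Theorem 4.1 solves the problem for fixture lists in polynomial time.

## 5. Existence of an Invariant Polytope

We first extract one inequality from the algorithm. We then show that this inequality is enough to trap the ratings.

### 5.1. Properties of the Levels

**Lemma 5.1.** *The levels are nonnegative and nonincreasing, and every arc $(a,b)$ satisfies*
$$A_{ab}-x_a+x_b+\frac12\sum_{l\ne a,b}|u_{al}-u_{bl}|\le u_{ab}.\tag{3}$$

*Proof.* An arc between two blocks and its reverse form a cycle of ratio $(\rho_a^B+\rho_b^{B'})/\ell_{ab}$. By induction, every level is therefore nonnegative.

Suppose a round of level $\tau$ adds $k$ players to the block of $a$. Then $\rho_a^B$ increases by $\tau k/2$, and that block's contribution to $\ell_{ab}$ increases by $k/2$. So the merge leaves $w_{ab}-\tau\ell_{ab}$ unchanged on every arc that still joins different blocks. By (2), the next level is at most $\tau$.

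Now consider the round that joins $a\in B$ to $b\in B'$, so that $u_{ab}=\tau$. For $l\in B\setminus\{a\}$ we have $u_{al}\ge\tau=u_{bl}$. For $l\in B'\setminus\{b\}$ we have $u_{bl}\ge\tau=u_{al}$. Every other player is joined to $a$ and $b$ simultaneously. Hence
$$\frac12\sum_{l\ne a,b}|u_{al}-u_{bl}|=\rho_a^B+\rho_b^{B'}-\tau(\ell_{ab}-1).$$
The left side of (3) thus equals $w_{ab}-\tau\ell_{ab}+\tau$, which is at most $\tau$ by (2). ∎

### 5.2. Invariance

**Theorem 5.2.** *Let $x\in H$ and numbers $u_{ij}=u_{ji}\ge0$ satisfy (3) on every arc. Define*
$$f(S)=x(S)+\frac12\sum_{i\in S,\ j\notin S}u_{ij},\qquad Z=\{r\in H:\ r(S)\le f(S)\text{ for all }S\subseteq[m]\}.$$
*Then $Z$ is a nonempty polytope on which $|r_i-x_i|\le\frac12\sum_{j\ne i}u_{ij}$, and every $\pi_{ab}$ and $T_{ab}$ maps $Z$ into itself. Every fixture list has a unique final score. It lies in $Z$, and $T_F^n(r)\to r^F$ for all $r\in H$.*

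*Proof.* The set $Z$ contains $x$. The constraints for $\{i\}$ and its complement give the bound on $r_i$.

*Step 1. Projections preserve $Z$.* Let $(a,b)$ be an arc with $a\in S$ and $b\notin S$. Write $S-a$ for $S\setminus\{a\}$ and $S+b$ for $S\cup\{b\}$. Expanding the definition of $f$ and applying (3) gives
$$
\begin{aligned}
2f(S)-f(S-a)-f(S+b)
&=x_a-x_b+u_{ab}+\frac12\sum_{l\notin S+b}(u_{al}-u_{bl})+\frac12\sum_{l\in S-a}(u_{bl}-u_{al})\\
&\ge A_{ab}.
\end{aligned}\tag{4}
$$
For $r\in Z$ it follows that
$$(\pi_{ab}r)(S)=\tfrac12\big(r(S-a)+r(S+b)+A_{ab}\big)\le f(S).$$
The case $b\in S$, $a\notin S$ is symmetric, and otherwise $r(S)$ does not change. So $\pi_{ab}$ preserves $Z$. Since $Z$ is convex, so does $T_{ab}$.

*Step 2. The final score.* By Brouwer's theorem, $T_F$ has a fixed point $r^F\in Z$. By (1), $T_F$ strictly reduces the distance between $r$ and $r'$ unless $v=r-r'$ satisfies $v_a=v_b$ on every fixture. The fixtures connect the players and $v\in H$, so this exception forces $v=0$. Hence the fixed point is unique.

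The distances $\|T_F^n(r)-r^F\|$ decrease to a limit. Any limit point $y$ of the orbit therefore satisfies $\|T_F(y)-r^F\|=\|y-r^F\|$, which forces $y=r^F$. ∎

## 6. Attainment of the Bounds

We now show that the extremes of each coordinate on $Z$ can be approached. Let $\mathcal M$ be the closure of the set of finite compositions of the projections $\pi_{ab}$, taken in the finite-dimensional space of affine maps of $H$. It contains the identity and is closed under composition and limits.

**Theorem 6.1.** *For each player $i$ and each sign, $\mathcal M$ contains a constant map $r\mapsto z$ with $z_i=x_i\pm\rho_i$.*

The idea is that a block can prepare for a match. The block that is to receive points makes its representative as underrated as possible, and the block that is to give points makes its representative as overrated as possible.

*Proof.* Replacing $r$ by $r-x$ and $A$ by $A-\operatorname{grad}(x)$, we may assume that $x=0$.

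Write $\bar r_B$ for the mean rating in a block $B$. A *reset* of $B$ is a map that leaves the ratings outside $B$ unchanged and sets $r_j=\bar r_B+z_j$ for $j\in B$, where $z\in\mathbb R^B$ is a fixed vector with sum zero. We prove the following claim by induction on the rounds.

> For every block $B$ that occurs in the algorithm and every $i\in B$, the set $\mathcal M$ contains resets $R_{B,i}^{+}$ and $R_{B,i}^-$ of $B$ with $z_i=\rho_i^B$ and $z_i=-\rho_i^B$, respectively.

A reset of $[m]$ is constant on $H$, so the claim implies the theorem. For a singleton block we take the identity.

Suppose that $B$ is formed at level $\tau$ from a cycle of blocks $B_1,\dots,B_q$, of sizes $k_1,\dots,k_q$. Let $(a_s,b_{s+1})$ be the arc of the cycle from $B_s$ to $B_{s+1}$. Equality in (2) reads
$$A_{a_sb_{s+1}}+\rho_{a_s}^{B_s}+\rho_{b_{s+1}}^{B_{s+1}}=\frac\tau2(k_s+k_{s+1}).\tag{5}$$

*Step 1. An exchange between two blocks.* For $1\le s<q$, define
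$$\Phi_s=\pi_{a_sb_{s+1}}\circ R^+_{B_{s+1},b_{s+1}}\circ R^-_{B_s,a_s}\in\mathcal M.$$
The two resets preserve the block means. By (5), after they act, the gap $r_{a_s}-r_{b_{s+1}}$ exceeds $A_{a_sb_{s+1}}$ by
$$d_s=\bar r_{B_s}-\bar r_{B_{s+1}}-\frac\tau2(k_s+k_{s+1}).$$
So $\Phi_s$ transfers the signed amount $d_s/2$ from $B_s$ to $B_{s+1}$.

*Step 2. Repeated exchanges build a ladder.* Put
$$\nu_s=\frac\tau2\Big(\sum_{p>s}k_p-\sum_{p<s}k_p\Big),\qquad y_s=\bar r_{B_s}-\bar r_B-\nu_s .$$
Then $\sum_sk_s\nu_s=0$, $\sum_sk_sy_s=0$ and $d_s=y_s-y_{s+1}$. Thus $\Phi_s$ acts linearly on $y$, and it lowers $\sum_pk_py_p^2$ by
$$d_s^2\Big(1-\frac1{4k_s}-\frac1{4k_{s+1}}\Big)\ge\frac{d_s^2}2 .$$
The map $\Phi=\Phi_{q-1}\circ\dots\circ\Phi_1$ therefore strictly lowers this quadratic form unless all the $y_s$ are equal, that is, unless $y=0$. By linearity and compactness of the unit sphere, $\Phi$ is a strict contraction on $y$. Under repeated application of $\Phi$, the mean of $B_s$ converges to $\bar r_B+\nu_s$.

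*Step 3. The new reset.* Follow $\Phi^n$ by one fixed reset from $\mathcal M$ for each $B_s$, and let $n\to\infty$. The limit belongs to $\mathcal M$ and is a reset of $B$. On $B_s$, its vector $z$ is $\nu_s$ plus the vector of the reset used for $B_s$.

We are free to choose where the numbering of the cycle starts. If we choose it so that $i\in B_1$, and finish with $R^+_{B_1,i}$, then
$$z_i=\frac\tau2(|B|-k_1)+\rho_i^{B_1}=\rho_i^B.$$
If we choose it so that $i\in B_q$, and finish with $R^-_{B_q,i}$, then $z_i=-\rho_i^B$. This proves the claim. ∎

## 7. The Elo Markov Chain

So far each outcome has been replaced by its expectation. Fixture lists can be long, so we must check that noise does not accumulate. Let $r^{(t)}$ be the actual ratings after $t$ games, with independent outcomes and a fixed starting point in $H$. Put
$$C=\frac1{\sigma'(1+\max_{a,b}|A_{ab}|)}>4 .$$

**Theorem 7.1.** *Let $\eta\le4/C^2$, and fix a player $i$.*

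*(a) For every fixture list and every $\beta>0$,*
$$\limsup_{t\to\infty}\ \mathbb P\Big(|r_i^{(t)}-x_i|\ge\rho_i+\big(C(m-1)+\beta\big)\sqrt\eta\Big)\le2e^{-\beta}.$$

*(b) For each sign there is a balanced fixture list such that, at the end of every season,*
$$\mathbb E\,\big|r_i^{(t)}-(x_i\pm\rho_i)\big|\le2C(m-1)\sqrt\eta .$$

For complete $G$ and $\lambda(A)>0$, Corollary 4.2 shows that the error in (b) is at most a fraction $8C\sqrt\eta/\lambda(A)$ of $\rho_i$. This fraction does not involve the number of players or the length of the list. We have not optimised the constants.

*Proof.* *Step 1. One game.* Suppose $a$ plays $b$. Let $d=r_a-r_b-A_{ab}$, and let $\Delta$ be the number of points that $a$ gains. We claim that
$$\mathbb E\big[e^{\Delta/\sqrt\eta}\mid r\big]\le1-\frac\eta4+\frac\eta4\,e^{C-d/(2\sqrt\eta)}.\tag{6}$$
Put $\psi=\sigma(A_{ab}+d)-\sigma(A_{ab})$ and $\theta=d/\sqrt\eta$. By Hoeffding's lemma, the left side of (6) is at most $\exp(\eta/8-\sqrt\eta\,\psi)$.

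If $\theta\ge C/2$, then $\psi\ge\sqrt\eta/2$, because $C\sqrt\eta/2\le1$ and $\sigma'\ge1/C$ on $[A_{ab},A_{ab}+1]$. The bound is then at most $e^{-3\eta/8}\le1-\eta/4$.

If $\theta<C/2$, then $-\sqrt\eta\,\psi\le\eta\max(-\theta,0)/4\le\eta(C/4-\theta/2)$. Convexity gives $e^{\eta y}\le1-\eta+\eta e^y$, so the bound is at most $1-\eta+\eta e^{1/8+C/4-\theta/2}$. Since $4e^{1/8+C/4}\le e^C$, this proves (6).

*Step 2. Proof of (a).* With $f$ as in Theorem 5.2, define
$$V_S(r)=\exp\Big(\frac{r(S)-f(S)}{\sqrt\eta}-C|S|(m-|S|)\Big),\qquad v_t(S)=\mathbb E\,V_S(r^{(t)}).$$
Note that $V_\emptyset=V_{[m]}=1$. Suppose game $t+1$ is between $a\in S$ and $b\notin S$. By (4),
$$V_S\,e^{C-d/(2\sqrt\eta)}\le\sqrt{V_{S-a}V_{S+b}}\le\tfrac12(V_{S-a}+V_{S+b}).$$
Combining this with (6) gives
$$v_{t+1}(S)\le\Big(1-\frac\eta4\Big)v_t(S)+\frac\eta8\,v_t(S-a)+\frac\eta8\,v_t(S+b).\tag{7}$$
If $S$ does not separate the two players, then $v_{t+1}(S)=v_t(S)$.

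The coefficients in (7) are the transition probabilities of a Markov chain on subsets, a voter model, which is absorbed at $\emptyset$ and $[m]$. Iterating (7) bounds $v_t(S)$ by the expected value of $v_0$ after this chain has run from $S$ through the first $t$ fixtures in reverse order.

Every proper nonempty set separates some fixture in each season. So in any $m$ full seasons the chain is absorbed with probability at least $(\eta/8)^m$, by growing at every opportunity. Hence $\limsup_tv_t(S)\le1$. Markov's inequality for $S=\{i\}$ and for its complement gives (a).

Inequality (7) also shows that $\max_Sv_t(S)$ never increases. Thus $\mathbb E\exp(|r_j^{(t)}|/\sqrt\eta)$ is bounded uniformly in $j$, $t$ and the fixture list. By the Cauchy–Schwarz inequality, there is a constant $K$, independent of $t$ and of the list, such that for all arcs
$$\mathbb E\|r^{(t)}\|\le K,\qquad \mathbb E\exp\frac{|r_a^{(t)}-r_b^{(t)}-A_{ab}|}{2\sqrt\eta}\le K.\tag{8}$$

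*Step 3. One match.* Consider $L$ consecutive games between $a$ and $b$, and let $\xi$ be the value of $d$ at the end. Each game changes $d$ by $2\Delta$. Iterating (6) from the point of view of each player, and using (8), gives
$$\mathbb E\,e^{\pm\xi/(2\sqrt\eta)}\le(1-\eta/4)^LK+e^C.$$
Fix $L$ so large that the right side is at most $\frac32e^C$. Jensen's inequality then gives
$$\tfrac12\,\mathbb E|\xi|\le(C+\log3)\sqrt\eta .\tag{9}$$
The match sends $r$ to $\pi_{ab}(r)+\frac\xi2(e_a-e_b)$.

*Step 4. Proof of (b).* Take $z$ from Theorem 6.1, and let $\varepsilon>0$. There is a composition $\Pi=\pi_{a_Jb_J}\circ\dots\circ\pi_{a_1b_1}$ with $\|\Pi(r)-z\|\le\varepsilon(1+\|r\|)$ for all $r\in H$. Replace each projection by a match of $L$ games, and put extra games at the start to balance the list.

In any season, let $X$ be the ratings after the extra games and $Y$ the ratings at the end. Let $M_s$ be the linear part of $\pi_{a_sb_s}$, which is the symmetric matrix that averages coordinates $a_s$ and $b_s$. Put $p^J=e_i$ and $p^{s-1}=M_sp^s$. Step 3 gives
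$$Y_i=\Pi(X)_i+\sum_{s=1}^J\frac{\xi_s}2\big(p^s_{a_s}-p^s_{b_s}\big).$$

Consider $\Gamma(p)=\sum_{j<l}|p_j-p_l|$. Averaging coordinates $a$ and $b$ removes the term $|p_a-p_b|$. By convexity it does not increase $|p_a-p_l|+|p_b-p_l|$ for any other $l$. Therefore
$$\sum_{s=1}^J|p^s_{a_s}-p^s_{b_s}|\le\Gamma(e_i)=m-1,$$
however large $J$ is. By (8) and (9),
$$\mathbb E|Y_i-z_i|\le\varepsilon(1+K)+(m-1)(C+\log3)\sqrt\eta .$$
Since $\log3<C$, a small enough $\varepsilon$ gives (b). ∎

## 8. A Measurement of Intransitivity

Theorem 4.1 suggests reporting each player as $x_i\pm\rho_i$. The midpoint $x_i$ is a rating that refers to no schedule, and among all numbers it minimises the worst-case distance to that player's final score. The radius $\rho_i$ measures, in rating points, how much the organiser can change.

In this section $G$ is complete. Adding $\operatorname{grad}(y)$ to $A$, with $y\in H$, translates $x$ by $y$ and leaves every level unchanged. So $\rho$ depends only on the cyclic component of $A$. By Corollary 4.2, it vanishes exactly when $A$ is a STACM.

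The statistic proposed in [13] compares the Frobenius norms of the cyclic and transitive components. It answers a different question. In the first example below it stays bounded as $m$ grows, while every $\rho_i$ grows linearly.

### 8.1. Validation

We evaluate the measurement exactly on two games, which attain the two bounds of Corollary 4.2.

#### 8.1.1. One Uneven Matchup

Let $A_{ab}=\delta=-A_{ba}$ with $\delta>0$, and let all other entries be zero. Call the remaining players $1,\dots,n$, where $n=m-2\ge1$. In a tree score any two ratings differ by at most $\delta$, so the same is true throughout the Elotope.

The vector with $x_a=\delta/3$, $x_b=-\delta/3$ and other entries zero shows that $\lambda\le\delta/3$. The triangle $(1,a,b)$ has mean $\delta/3$, so we may merge it first. Suppose that the block containing $a$ and $b$ has $k$ players, all joined at level $\delta/3$. For $j$ outside this block, the cycle with arcs $(j,a)$ and $(b,j)$ has length $k+1$ and weight
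$$\frac{2\delta}3+\frac{(k-1)\delta}3=\frac{(k+1)\delta}3.$$
So every level equals $\delta/3$, the vector $x$ above is the one produced, and
$$\rho_i=\frac{(m-1)\delta}6\quad\text{for every player }i.$$
This attains the upper bound of Corollary 4.2. Taking $\delta=\log(3/2)$ and $m=100$ gives the example in the introduction.

Here the pump has a short description. By alternating two matches, we can approximate either of the following projections, each of which preserves $r_a+r_b+r_j$:

- $U_j$ makes $r_j=r_a=r_b+\delta$;
- $D_j$ makes $r_j=r_b=r_a-\delta$.

Let a season be $U_1,\dots,U_n,D_n,\dots,D_1$. From a state fixed by $D_j$, the move $U_j$ raises $j$ by $2\delta/3$ and lowers $a$ and $b$ by $\delta/3$, and $D_j$ undoes this. So the season fixes the point
$$r_a=\frac{(m+1)\delta}6=x_a+\rho_a,\qquad r_b=r_a-\delta,\qquad r_j=r_b-\frac{(j-1)\delta}3 .$$
The $n$ identical players form a ladder in whatever order the organiser chose. Each of them stays within $2\delta/3$ of their rung after every move of the season.

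This orbit is approached in polynomially many moves. Let $v\in H$ be the deviation from it. Each move averages three coordinates of $v$, and we let $\mu_j$ be the $j$th such average in a half-season. The half-season lowers $\|v\|^2$ by at least $2\sum_{j\ge2}(\mu_j-\mu_{j-1})^2$. Afterwards the coordinates sum to zero and each equals some $\mu_j$, so the new squared norm is at most $m^2\sum_{j\ge2}(\mu_j-\mu_{j-1})^2$. Each half-season therefore divides $\|v\|^2$ by at least $1+2/m^2$. From the origin, $O(m^3\log(m/\varepsilon))$ moves give accuracy $\varepsilon\delta$.

#### 8.1.2. Rock, Paper, Scissors and Bystanders

Let three players favour Rock, Scissors and Paper to the same degree, so that $A_{12}=A_{23}=A_{31}=\delta>0$. Add $m-3\ge1$ bystanders who choose uniformly at random, and who are therefore even against everybody. Then $\lambda=\delta$.

Take $x=0$, with $u_{ij}=\delta$ inside the triple and $u_{ij}=\delta/2$ for all other pairs. These values satisfy (3). By Theorem 5.2, a bystander's range has length at most $(m-1)\delta/2$, and by Corollary 4.2 it has exactly this length. This attains the lower bound.

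## 9. Conclusion

This paper determines how far the order of play can move each player's long-term Elo rating. The extremes are $x_i\pm\rho_i$, they can be computed in polynomial time, and requiring every pair to meet equally often does not narrow them. When all pairs may meet, one inconsistent cycle gives every player a range proportional to the size of the population. The Elotope can therefore understate the effect of scheduling by a factor of order $m$.

Two questions remain. We have found the extremes of single ratings, but not the joint set of final scores or the extremes of a difference $r_i-r_j$. Our general construction is also recursive and may produce very long lists. We do not know whether polynomially many matches suffice to approach the extremes in every game.
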